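\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Maximum Principle for Optimal Control of Quasi-linear Neutral Stochastic Systems with Point Delays}
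\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled neutral stochastic systems in which finitely many delayed differentials $dX(t-r_j)$ are multiplied by state-dependent gains. In general these systems are not of the Hale form $d[X-g]=b\,dt+\sigma\,dW$, and their neutral terms are not It\^o integrals. We assume that the gains are smooth, bounded and free of the control, that the drift and diffusion are bounded with two bounded derivatives, and that the initial path is deterministic and Lipschitz. Solutions are defined by smoothing the input, and their existence and uniqueness are proved without any smallness condition on the gains. An adjoint equation of Volterra type is introduced and shown to be uniquely solvable. A maximum principle of Peng type is established for Bolza costs with bounded second derivatives, a controlled diffusion and a nonconvex control set. The Hamiltonian contains a new term, given explicitly by the curvature of the gains. This term vanishes for systems of Hale form, and an example shows that the principle is false without it.
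\end{abstract}

\section{Introduction}
Throughout, $T>0$ is the horizon and $0=r_0<r_1<\dots<r_m=\delta$ are fixed delays, which need not be commensurate. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\sF,\mathbb P)$. Its augmented natural filtration $\mathbb F=\{\sF_t\}$ is extended by $\sF_t=\sF_0$ for $t<0$, and $E_t:=E[\,\cdot\,|\sF_t]$. For a path $X$ in $\bR^n$ we write $X^t:=(X(t-r_0),\dots,X(t-r_m))$.

We consider the problem of minimizing
$$J(u(\cdot)):=E\Big[\int_0^Tl(t,X^t,u(t))\,dt+h(X^T)\Big]$$
subject to the quasi-linear neutral equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
&dX(t)=\sum_{j=1}^ma_j(X^t)\circ dX(t-r_j)+b(t,X^t,u(t))\,dt+\sigma(t,X^t,u(t))\,dW(t),\\
&X(t)=\phi(t),\quad t\in[-\delta,0].
\end{aligned}\right.
\end{equation}

A system is neutral when its present rate of change depends on its past rates. In deterministic control the past rates may appear explicitly; see for instance \cite{ART,Mel}. Under white noise there are no rates, and $X(\cdot-r_j)$ is in general not an $\mathbb F$-semimartingale. The theory of neutral stochastic functional differential equations (NSFDEs) \cite{KN,Mao} therefore works with the Hale form
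\begin{equation}\label{hale}
d\big[X(t)-g(t,X|_{[t-\delta,t]})\big]=b\,dt+\sigma\,dW(t),
\end{equation}
in which the past rates enter only through an exact differential. This is a strong restriction. The neutral term of \eqref{state} is the differential of a continuous functional $g$ precisely when the one-form $\sum_{j\ge1}a_j(x)\,dx_j$ is closed (Proposition \ref{closed}). This fails as soon as a gain depends on the present state, even if $n=m=1$. To our knowledge, neither the well-posedness nor the control of \eqref{state} has been treated in this generality.

The adjoint method in stochastic control is due to Bismut \cite{Bis}, and Peng \cite{Peng} extended it to controlled diffusions with nonconvex control sets. For retarded systems, principles of Peng type were proved by Meng, Shi, Wang and Zhang \cite{MSWZ} and by Guatteri and Masiero \cite{GM}. Our starting point is the paper of Wei \cite{Wei}, who treated \eqref{hale} with a convex control set and a Lagrange cost. Since the state is not a semimartingale, Wei replaced Bismut's adjoint equation by a neutral version of the backward Volterra equations of Yong \cite{Yong}.

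Our tools come from rough path theory \cite{FH}. Delayed L\'evy areas were introduced for retarded equations by Neuenkirch, Nourdin and Tindel \cite{NNT}. They were constructed for Brownian motion, with a Wong--Zakai theorem, in \cite{GRS}, and for martingales in \cite{KNP}. The idea of bounding a Jacobian by counting good time intervals is that of Cass, Litterer and Lyons \cite{CLL}. A maximum principle for rough differential equations was obtained in \cite{DFG}. Closest to our result are the first- and second-order principles of Friz, Horst, Theodorakopoulos and Zhang \cite{FHTZ} for the rough stochastic equations of \cite{FHL}. There the rough signal is exogenous. In \eqref{state} it is the past of the controlled state, so the signal and its L\'evy area respond to the control.

Under assumptions (A1) and (A2) below, which require smooth bounded gains and bounded $b$ and $\sigma$, we prove three results. Equation \eqref{state}, interpreted by smoothing its input, has a unique solution for every progressively measurable control (Theorem \ref{wellposed}). An adjoint equation of Volterra type has a unique solution $(P,Q)$, where $Q$ is the density of the covariation of $P$ with $W$ (Theorem \ref{adjthm}). Finally, an optimal control satisfies
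$$l^v+\la P,b^v\ra+\big\la Q-\tfrac12R\bar\sigma,\sigma^v\big\ra+\tfrac12\la S\sigma^v,\sigma^v\ra\ge0\qquad\text{for all control values }v$$
(Theorem \ref{MP}). Here $\bar\sigma$ is the optimal diffusion coefficient, and $l^v,b^v,\sigma^v$ are the changes of the coefficients when the optimal control value is replaced by $v$. The symmetric matrix $S$ extends Peng's second adjoint process. The skew-symmetric matrix $R$ is new. It is an explicit functional of the future values of $P$ and of the exterior derivative of $\sum_j a_j\,dx_j$, which we call the curvature.

Section 2 contains the notation and the assumptions. Section 3 proves the well-posedness of \eqref{state}. Section 4 treats the duality and the adjoint equation, and Section 5 the maximum principle. Section 6 compares the result with the Hale case and gives an example in which $R$ cannot be omitted.

\section{Preliminaries}
\subsection{Notations}
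We write $\top$ for transposition, $z_{s,t}:=z(t)-z(s)$, and $|\cdot|_\alpha$ for the $\alpha$-H\"older seminorm. The norms of $L^p(\Omega)$ and $L^p(dt\times d\mathbb P)$ are $\|\cdot\|_p$ and $\|\cdot\|_{L^p}$. The phrase ``every $L^p$'' refers to $p<\infty$. The space $\sL^{1+}$ consists of the progressively measurable processes on $[0,T]$ that lie in $L^p$ for some $p>1$. Processes defined through $E_t$ are taken in their optional versions. Partitions in Riemann sums are deterministic, with mesh tending to zero.

The letters $r,r',\rho$ range over the finite set
$$\bD:=\{k_1r_1+\dots+k_mr_m:\ k_j=0,1,2,\dots\}\cap[0,T+\delta].$$
The \emph{stack} of a path $z$ on $(-\infty,T]$ is $\mathbf z(t):=(z(t-r))_{r\in\bD}$. Since $z^t$ is a part of $\mathbf z(t)$, functions of $z^t$ are also regarded as functions of $\mathbf z(t)$.

Let $\sI$ be the space of processes, of any finite dimension, of the form
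$$Z(t)=\int_{-\delta}^t\beta(s)\,ds+\int_0^{t\vee0}\gamma(s)\,dW(s),\qquad t\le T.$$
The \emph{characteristics} $\beta,\gamma$ are progressively measurable, vanish before $-\delta$ and before $0$ respectively, and satisfy $[Z]_p:=\|(\beta,\gamma)\|_{L^p}<\infty$ for all $p<\infty$. We write $Z\in\sI^\infty$ if $[Z]_\infty<\infty$, and $Z\in\sI_0$ if $Z$ is $\bR^n$-valued and vanishes up to time $0$. By truncation, $\sI_0\cap\sI^\infty$ is dense in $\sI_0$ for all the norms $[\cdot]_p$.

Fix $\alpha=2/5$. A \emph{rough path} is a pair $(z,A)$ such that
$$A_{s,t}=A_{s,v}+A_{v,t}+z_{s,v}\otimes z_{v,t},\qquad A_{s,t}+A_{s,t}^\top=z_{s,t}\otimes z_{s,t},$$
and $|z|_{\rm rp}:=|z|_\alpha+|A|_{2\alpha}<\infty$. The first identity is Chen's relation. A path $F$ is \emph{controlled} by $z$, with derivative $F'$, if
$$|F|_{\rm c}:=\sup|F|+\sup|F'|+|F'|_\alpha+\sup_{s<t}\frac{|F_{s,t}-F'(s)z_{s,t}|}{(t-s)^{2\alpha}}<\infty.$$
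We use the following standard facts, on intervals of length at most $T+\delta$. They are in Chapters 4, 7, 8 and Theorem 3.1 of \cite{FH}.

(R1) The product of controlled paths and the rough integral $F\mapsto\int F\,dz$ are bounded bilinear and linear operations on controlled paths, with norms polynomially bounded in $|z|_{\rm rp}$. If $f\in C_b^\infty$, then $|f(F)|_{\rm c}$ is polynomially bounded in $|z|_{\rm rp}$ and $|F|_{\rm c}$. The ordinary product and chain rules hold for rough integrals, and
\begin{equation}\label{sew}
\Big|\int_s^tF\,dz-F(s)z_{s,t}-F'(s)A_{s,t}\Big|\le C|F|_{\rm c}\,|z|_{\rm rp}\,(t-s)^{3\alpha}.
\end{equation}

(R2) For $f\in C_b^\infty$, the equation $dx=f(x)\,dz$ with given initial value $x(s)$ has a unique solution. It depends continuously on $(z,A)$. It is the classical solution if $z$ is Lipschitz and $A$ is its iterated integral. If $|z|_{\rm rp}\le C_0$, then $|x-x(s)|_{\rm c}\le C(C_0,f)$.

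(R3) Let $(z,A)$ be continuous and random, and satisfy Chen's relation. Suppose that $\|z_{s,t}\|_q\le(t-s)^\theta$ and $\|A_{s,t}\|_{q/2}\le(t-s)^{2\theta}$ with $q\ge2$. Then for $0<\alpha'<\theta-1/q$, the seminorms $|z|_{\alpha'}$ and $|A|_{2\alpha'}$ are bounded in $L^q$ and $L^{q/2}$ respectively, by constants independent of $(z,A)$.

\subsection{The Optimal Control Problem}
Let $U$ be a separable metric space. The admissible controls are all progressively measurable processes with values in $U$. The following assumptions are in force throughout.

(A1) The gains $a_j:\bR^{n(m+1)}\to\bR^{n\times n}$ belong to $C_b^\infty$. The initial path $\phi$ is deterministic and Lipschitz.

(A2) The coefficients $b,\sigma,l$ are progressively measurable in $(t,\omega)$ and continuous in $(x,u)$, and $h$ is $\sF_T$-measurable. All four are $C^2$ in $x$, with bounded second derivatives. Moreover $b,\sigma,b_x,\sigma_x$ are bounded, and $l,l_x,h,h_x$ are bounded at $x=0$. All bounds are uniform in $(t,\omega,u)$.

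For a Lipschitz input $y$ that vanishes up to time $-\delta$, the classical neutral equation
\begin{equation}\label{classical}
\dot x(t)=\sum_{j=1}^ma_j(x^t)\,\dot x(t-r_j)+\dot y(t),\qquad x=\phi(-\delta)\ \text{on }(-\infty,-\delta],
\end{equation}
has a unique Lipschitz solution, obtained in steps of length $r_1$. Extend $\phi$ by $\phi(-\delta)$ to the left. Let $y_\phi$ be the input for which $x=\phi$ solves \eqref{classical} up to time $0$, kept constant after time $0$.

Fix a probability density $\psi\in C_c^\infty(0,1)$ and put $Z^{(\eps)}(t):=\int Z(t-\eps x)\psi(x)\,dx$. For an $\bR^n$-valued $Y\in\sI^\infty$, Proposition \ref{Psi} shows that the solutions of \eqref{classical} with inputs $Y^{(\eps)}$ converge as $\eps\to0$. The limit is denoted by $\Psi(Y)$.

\begin{defn}\label{sol}
A continuous adapted process $X$ is a solution of \eqref{state} if $X=\Psi(Y)$, where
$$Y(t)=y_\phi(t)+\int_0^{t\vee0}b(s,X^s,u(s))\,ds+\int_0^{t\vee0}\sigma(s,X^s,u(s))\,dW(s).$$
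We call $Y$ the \emph{input} of $X$.
\end{defn}

A pair $(\bar X,\bar u)$ is optimal if $\bar u$ minimizes $J$ and $\bar X$ is the corresponding solution.

\section{Well-posedness of Quasi-linear NSFDEs}
We first lift the stack of an It\^o process to a rough path; compare \cite{NNT,GRS,KNP}. For $Z\in\sI$, $s\le t$ and $x\ge y\ge0$, set
$$A^{x,y}_{s,t}:=\int_{s-y}^{t-y}Z_{s-x,\,v+y-x}\otimes dZ(v).$$
The integrand is adapted. We use the It\^o integral if $x>y$ and the Stratonovich integral if $x=y$. For $x<y$ set
$$A^{x,y}_{s,t}:=Z_{s-x,t-x}\otimes Z_{s-y,t-y}-(A^{y,x}_{s,t})^\top.$$
The \emph{lift} of $Z$ is $(\mathbf Z,(A^{r,r'})_{r,r'\in\bD})$ on $[-\delta,T]$. It satisfies the two algebraic identities of a rough path, and its second level is bilinear in the components of $Z$. Several processes are lifted jointly by regarding them as one process.

\begin{lem}\label{lift}
{\rm(i)} For every $p$ there is $q$ such that $\big\||\mathbf Z|_{\rm rp}\big\|_p\le C(1+[Z]_q)^2$ for $Z\in\sI$.

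{\rm(ii)} If $Z\in\sI^\infty$, then $\|A^{x,y}_{s,t}\|_p\le C[Z]_\infty^2(t-s)$. For every continuous real process $F$, adapted or not, and partitions $(t_i)$ of $[s,t]$,
$$\sum_iF(t_i)A^{x,y}_{t_i,t_{i+1}}\longrightarrow\tfrac12\mathbf 1_{\{x=y\}}\int_s^tF(v)(\gamma\gamma^\top)(v-x)\,dv\quad\text{in probability}.$$

{\rm(iii)} If $Z\in\sI^\infty$, the stacks of $Z^{(\eps)}$ with their iterated integrals converge in probability to the lift of $Z$, in the seminorms $|\cdot|_\alpha$ and $|\cdot|_{2\alpha}$.
\end{lem}

\begin{proof}
(i) The Burkholder--Davis--Gundy (BDG) and H\"older inequalities give
$$\Big\|\sup_{s\le v\le t}|Z_{s,v}|\Big\|_q\le C(t-s)^{\frac12-\frac1q}[Z]_q,\qquad\|A^{x,y}_{s,t}\|_{q/2}\le C(t-s)^{1-\frac2q}[Z]_q^2.$$
Apply (R3) with $q$ large. For bounded characteristics the exponents are $\frac12$ and $1$, which also gives the bound in (ii).

(ii) First let $F\equiv1$. If $x>y$, the sum is a single It\^o integral against $Z$, whose integrand has $L^2$-norm of the order of the square root of the mesh. So it tends to zero in $L^2$. If $x=y$, the same holds after subtracting half the quadratic variation. If $x<y$ and the mesh is less than $y-x$, then
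$$A^{x,y}_{t_i,t_{i+1}}=\int_{t_i-x}^{t_{i+1}-x}dZ(v)\otimes Z_{v+x-y,\,t_{i+1}-y}.$$
The integrand is again adapted, and the same argument applies. The claim follows for random step functions $F$ on a fixed grid. It extends to continuous $F$ by uniform approximation, because $\sum_i|A^{x,y}_{t_i,t_{i+1}}|$ is bounded in $L^2$.

(iii) By the proof of (ii) and Chen's relation, for $x\ne y$ the left Riemann sums of $A^{x,y}_{s,t}$ converge to it in $L^2$, and they are bounded in $L^2$ uniformly in $x,y$. Averaging these sums gives
$$\int_s^tZ^{(\eps)}_{s-r,v-r}\otimes dZ^{(\eps)}(v-r')=\iint A_{s,t}^{r+\eps x,\,r'+\eps y}\,\psi(x)\psi(y)\,dx\,dy.$$
By the It\^o isometry, $A^{x,y}_{s,t}$ is $L^2$-continuous in $(x,y)$ off the diagonal. At a diagonal point its limit is the It\^o integral from the side $x>y$, and the It\^o integral plus the quadratic variation from the side $x<y$. Each side has weight $\frac12$. Hence the right-hand side converges in $L^2$ to $A^{r,r'}_{s,t}$.

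The formula also shows that the moment bounds hold uniformly in $\eps$. By (R3), the H\"older seminorms with some exponent $\alpha'>\alpha$ are bounded in probability. Interpolation gives the assertion.
\end{proof}

The next lemma provides all moments of the linearized flow.

\begin{lem}\label{good}
There is a constant $C_0$, depending only on the dimensions and on $\bD$, with the following property. If $[Z]_\infty\le\kappa$ and $\theta_0>0$, then $[-\delta,T]$ has a random partition into $\nu$ intervals of length at most $\theta_0$, on each of which $|\mathbf Z|_{\rm rp}\le C_0$, and
$$Ee^{\lambda\nu}\le C(\lambda,\kappa,\theta_0)\qquad\text{for every }\lambda>0.$$
\end{lem}

\begin{proof}
Let $I=[s,t]$ be a dyadic subinterval of $[-\delta,T]$ of generation $k$. Call it \emph{exceptional of type $r$} if $\sup_{v\in I}|Z_{s-r,v-r}|>|I|^\alpha$. For $r\ge r'$, call it \emph{exceptional of type $(r,r')$} if it is not exceptional of type $r$ and $|A^{r,r'}_{s,t}|>|I|^{2\alpha}$.

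The first event lies in $\sF_{t-r}$. By the exponential martingale inequality, its probability given $\sF_{s-r}$ is at most $\pi_k:=C\exp(-c2^{k/5})$, since $1-2\alpha=1/5$. The second event lies in $\sF_{t-r'}$. On it, the integrand of $A^{r,r'}_{s,t}$ may be truncated at $|I|^\alpha$. The martingale part then has quadratic variation at most $C|I|^{1+2\alpha}$, and the other terms are at most $C|I|$. So its probability given $\sF_{s-r'}$ is also at most $\pi_k$.

By successive conditioning, the number $B$ of exceptional intervals of a given type and generation $k$ satisfies
$$Ee^{\lambda B}\le\exp(2^k\pi_ke^\lambda).$$
Starting from $[-\delta,T]$, bisect every interval that is longer than $\theta_0$ or contains an exceptional dyadic interval. An interval of generation $k$ lies in $k+1$ dyadic intervals. Hence the final number of intervals satisfies $\nu\le C+\sum(k+1)B$, summed over all generations and all $n_0$ types. H\"older's inequality with exponents $2n_0(k+1)^2$ gives
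$$\log Ee^{\lambda\nu}\le C\lambda+\sum_{k\ge0}2^k\pi_k\exp\big(2n_0\lambda(k+1)^3\big)<\infty.$$

On every dyadic subinterval $I$ of a final interval, the two levels of the lift are at most $C|I|^\alpha$ and $C|I|^{2\alpha}$. Any subinterval with dyadic endpoints is a union of such intervals, at most two of each generation. Chen's relation and continuity give $|\mathbf Z|_{\rm rp}\le C_0$.
\end{proof}

For $\mathbf x=(x_r)_{r\in\bD}$, let $\mathbf a(\mathbf x)$ be the block matrix whose $(r,r+r_j)$ block is $a_j(x_r,x_{r+r_1},\dots,x_{r+r_m})$ and whose other blocks vanish. A variable with index greater than $T+\delta$ is read as $\phi(-\delta)$. The matrix $\mathbf a$ is strictly triangular, so
$$V:=(I-\mathbf a)^{-1}\in C_b^\infty.$$
The stack of the solution of \eqref{classical} satisfies $\dot{\mathbf x}=V(\mathbf x)\dot{\mathbf y}$. We write $V_r$ for the block columns of $V$ and $V^k$ for its scalar columns. The block column $V_0$ is constant, because the corresponding block column of $\mathbf a$ vanishes.

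\begin{prop}\label{Psi}
Let $Y\in\sI^\infty$. The solutions of \eqref{classical} with inputs $Y^{(\eps)}$ converge uniformly in probability to an adapted process $X=\Psi(Y)$, which does not depend on $\psi$. Its stack solves the rough equation $d\bX=V(\bX)\,d\bY$. Up to any time $t$, the process $X$ depends only on $Y$ up to time $t$, and $X=\phi$ up to time $0$ if $Y=y_\phi$ there. Moreover, for $t\in[0,T]$,
\begin{equation}\label{trap}
X_{0,t}=Y_{0,t}+\sum_{j=1}^m\lim\sum_i\frac{a_j(X^{t_i})+a_j(X^{t_{i+1}})}2\,X_{t_i-r_j,\,t_{i+1}-r_j},
\end{equation}
with limits in probability along partitions of $[0,t]$.
\end{prop}

\begin{proof}
Everything except \eqref{trap} follows from Lemma \ref{lift}(iii) and (R2). Put $F=a_j(X^\cdot)$ and $G=X(\cdot-r_j)$, so that $G'$ is the block row $r_j$ of $V(\bX)$. By \eqref{sew}, $\int FG'\,d\bY$ is the limit of the sums of
$$F(t_i)G_{t_i,t_{i+1}}+F'(t_i)G'(t_i)A_{t_i,t_{i+1}}.$$
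Up to errors of order $(t_{i+1}-t_i)^{3\alpha}$, the trapezoidal terms are the same expressions with $A$ replaced by its symmetric part. By Lemma \ref{lift}(ii), the antisymmetric part contributes nothing in the limit. Now integrate the block row $0$ of $(I-\mathbf a)V=I$ against $\bY$.
\end{proof}

To compare two inputs, let $[Y]_\infty,[\tilde Y]_\infty\le\kappa$, $X=\Psi(Y)$ and $\tilde X=\Psi(\tilde Y)$. Put $B_k:=\int_0^1\nabla V^k(\bX+\theta(\tilde\bX-\bX))\,d\theta$, and define
\begin{equation}\label{Ldef}
d\Phi=\sum_kB_k\Phi\,d\bY^k,\quad\Phi(-\delta)=I,\qquad
\cL M(t):=\Phi(t)\int_0^t\Phi^{-1}V(\tilde\bX)\,d\bM,\quad M\in\sI_0.
\end{equation}
The integral refers to the lift of $(Y,\tilde Y,M)$, and $\cL M=0$ before time $0$. Write $\cL=\sum_r\cL_r$, where $\cL_r$ contains the integral against $M(\cdot-r)$.

\begin{lem}\label{diff}
The following hold, with constants depending on the inputs only through $\kappa$.

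{\rm(i)} The controlled norms of $\bX,\tilde\bX,\Phi,\Phi^{-1}$ are bounded in every $L^p$. There is a random partition into $\nu$ intervals, with $Ee^{\lambda\nu}\le C_\lambda$ for all $\lambda$, such that $|\Phi(t)\Phi(s)^{-1}|\le3$ in operator norm whenever $s,t$ lie in the same interval.

{\rm(ii)} Each $\cL_r$ is linear. For every $p$ there is $q$ such that $\big\||\cL_rM|_\alpha\big\|_p\le C[M]_q$.

{\rm(iii)} If $\tilde Y-Y\in\sI_0$, then $\tilde\bX-\bX=\cL(\tilde Y-Y)$.

{\rm(iv)} $\cL_0M(t)=\Phi(t)\int_0^t\Phi^{-1}V_0\,dM$, with an It\^o integral.
\end{lem}

\begin{proof}
(i) Apply Lemma \ref{good} to $(Y,\tilde Y)$. On an interval of the partition with left endpoint $s$, consider the joint equation for $(\bX,\tilde\bX,\Phi\Phi(s)^{-1})$, with the linear vector fields cut off outside the unit ball about $I$. By (R2), the increments of the solution have bounded controlled norm. For $\theta_0$ small, therefore, $|\Phi(t)\Phi(s)^{-1}-I|\le\frac12$ on the interval, and the cut-off is inactive. This constructs $\Phi$ and gives the bound $3$. Concatenating the intervals, we bound all four controlled norms by $Ce^{C\nu}$.

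(ii) Linearity follows from the bilinearity of the lift. So we may assume $[M]_q=1$ and use (i), (R1) and Lemma \ref{lift}(i).

(iii) We have $d(\tilde\bX-\bX)=\sum_kB_k(\tilde\bX-\bX)\,d\bY^k+V(\tilde\bX)\,d(\tilde\bY-\bY)$. Apply the product rule to $\Phi^{-1}(\tilde\bX-\bX)$.

(iv) The derivative of $\Phi^{-1}V_0$ in the direction $\bY^k$ is $-\Phi^{-1}B_kV_0$. It vanishes for the undelayed directions, since $V_0$ is constant. For $M\in\sI^\infty$, \eqref{sew} and Lemma \ref{lift}(ii) then show that the rough integral is the limit of its left Riemann sums. The integrand is adapted, so this limit is the It\^o integral. The general case follows by density.
\end{proof}

The Lipschitz constant of $\Psi$ is random and unbounded, so the usual Gronwall argument does not apply. The following estimate replaces it.

\begin{lem}\label{gron}
Let $M\in\sI_0$ have characteristics satisfying
$$|\beta(t)|+|\gamma(t)|\le L\sup_{s\le t}|\cL M(s)|+f(t),$$
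where $f\ge0$ is measurable and need not be adapted. For every $p$ there are $q$ and $C$, depending on $p,\kappa,L$, such that
$$[M]_p+\big\|\sup|\cL M|\big\|_p\le C\|f\|_{L^q}.$$
\end{lem}

\begin{proof}
Put $T_j:=jr_1\wedge T$. We show by induction on $j$ that for every $p$ there is $q$ with $[M(\cdot\wedge T_j)]_p\le C\|f\|_{L^q}$. Together with Lemma \ref{diff}(ii), this proves the lemma. The case $j=0$ is trivial.

On $[0,T_{j+1}]$ the terms $\cL_rM$ with $r>0$ depend only on $M(\cdot\wedge T_j)$. Put $\eta:=\cL_0M$ and $\eta^*(t):=\sup_{s\le t}|\eta(s)|$. By Lemma \ref{diff}(ii) and the induction hypothesis,
\begin{equation}\label{g1}
|\beta(t)|+|\gamma(t)|\le L\eta^*(t)+g(t),\qquad t\le T_{j+1},
\end{equation}
where each $L^p$-norm of $g$ is at most $C\|f\|_{L^q}$ for some $q$.

Let $\theta\in(0,1]$ and $\tau_0=0$. Let $\tau_{k+1}$ be the minimum of $\tau_k+\theta$, of $T_{j+1}$, and of the first time $t\ge\tau_k$ at which $\Phi(t)\Phi(\tau_k)^{-1}$ or its inverse has norm $4$. These are stopping times. If $\tau_{k+1}$ is of the third kind, then $(\tau_k,\tau_{k+1})$ contains a point of the partition in Lemma \ref{diff}(i). Hence
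\begin{equation}\label{g2}
\mathbb P(\tau_k<T_{j+1})\le\mathbb P(\nu\ge k-T/\theta)\le C_{\lambda,\theta}\,e^{-\lambda k}\qquad\text{for every }\lambda>0.
\end{equation}
By Lemma \ref{diff}(iv), for $t\in[\tau_k,\tau_{k+1}]$,
$$\eta(t)=\Phi(t)\Phi(\tau_k)^{-1}\Big[\eta(\tau_k)+\int_{\tau_k}^t\Phi(\tau_k)\Phi(s)^{-1}V_0\,dM(s)\Big].$$
The numbers $e_k:=\|\eta^*(\tau_k)\|_{2p}$ are finite. The BDG inequality and \eqref{g1} give
$$e_{k+1}\le4e_k+C\sqrt\theta\,e_{k+1}+C\|g\|_{L^{2p}}.$$
Choose $\theta$ with $C\sqrt\theta\le\frac12$. Then $e_k\le C8^k\|g\|_{L^{2p}}$, and by \eqref{g2},
$$\|\eta^*(T_{j+1})\|_p\le\sum_{k\ge0}e_{k+1}\,\mathbb P(\tau_k<T_{j+1})^{1/(2p)}\le C\|g\|_{L^{2p}}.$$
Inserting this in \eqref{g1} completes the induction.
\end{proof}

\begin{thm}\label{wellposed}
Suppose that (A1) and (A2) hold. For every admissible control $u$, equation \eqref{state} has a unique solution $X$ in the sense of Definition \ref{sol}. It satisfies \eqref{state} with the neutral terms given by the trapezoidal limits in \eqref{trap}. The seminorm $|X|_\alpha$ is bounded in every $L^p$, uniformly in $u$. If $\tilde X$ corresponds to $\tilde u$, then for every $p$ there is $q$ such that
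\begin{equation}\label{stab}
\big\|\sup|\tilde X-X|\big\|_p\le C\big\|(b,\sigma)(\cdot,X^\cdot,\tilde u)-(b,\sigma)(\cdot,X^\cdot,u)\big\|_{L^q}.
\end{equation}
\end{thm}

\begin{proof}
All inputs satisfy $[Y]_\infty\le\kappa$ for one constant $\kappa$. Lemmas \ref{diff}(iii) and \ref{gron}, applied to $M=\tilde Y-Y$, give \eqref{stab} and hence uniqueness.

For existence, define $Y_k$ and $X_k=\Psi(Y_k)$ as in Definition \ref{sol}, with $X^s$ replaced by $X_k^{s-1/k}$ in $b$ and $\sigma$. Since $\Psi$ is causal, this can be done in steps of length $1/k$. Apply Lemma \ref{gron} to the inputs $Y_k,Y_{k'}$ and to $M=Y_{k'}-Y_k$, with
$$f=C\big(k^{-\alpha}|X_k|_\alpha+(k')^{-\alpha}|X_{k'}|_\alpha\big).$$
By Lemma \ref{diff}(i), $(Y_k)$ is Cauchy for every $[\cdot]_p$. Its limit $Y$ satisfies $[Y]_\infty\le\kappa$. By Lemma \ref{diff}(ii) and (iii), $X_k\to\Psi(Y)$ uniformly in every $L^p$. Passing to the limit in the equation for $Y_k$ shows that $\Psi(Y)$ is a solution. The remaining claims are in Proposition \ref{Psi} and Lemma \ref{diff}(i).
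\end{proof}

\section{Adjoint Equation}
Fix an admissible pair $(\bar X,\bar u)$ with input $\bar Y$. A bar over a coefficient means evaluation along this pair. From now on $\Phi$ and $\cL$ are given by \eqref{Ldef} with $Y=\tilde Y=\bar Y$. Derivatives in $x$ are taken with respect to the stack, and $V$ and its derivatives are evaluated at $\bar\bX$ unless another argument is shown.

\begin{lem}\label{lin}
For every $F\in\sI_0$ there is a unique $M\in\sI_0$ with
\begin{equation}\label{lineq}
dM=\bar b_x\,\cL M\,dt+\bar\sigma_x\,\cL M\,dW+dF.
\end{equation}
For every $p$ there is $q$ with $[M]_p\le C[F]_q$. If $F$ vanishes up to time $\tau$, so does $M$.
\end{lem}

\begin{proof}
The estimate and uniqueness follow from Lemma \ref{gron}. So does the last claim, on stopping $M$ at $\tau$. For existence, define $M_k$ in steps by \eqref{lineq} with $\cL M(t)$ replaced by $\cL M_k(t-1/k)$. By Lemmas \ref{gron} and \ref{diff}(ii), $|\cL M_k|_\alpha$ is bounded in every $L^p$. As in Theorem \ref{wellposed}, $(M_k)$ is then Cauchy and its limit is a solution.
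\end{proof}

Define the Volterra kernel
$$\cK(s,t):=\Phi(s)\sum_{r\le s-t}K_r(t+r),\qquad K_r:=\Phi^{-1}V_r.$$
It is $\sF_s$-measurable and vanishes for $s<t$, and its supremum lies in every $L^p$. For $x,y,z\in\bR^{n(m+1)}$, the \emph{curvature} of the gains is
$$\cC(x)(y,z):=\sum_{j=1}^m\big[(\nabla a_j(x)y)\,z_j-(\nabla a_j(x)z)\,y_j\big]\in\bR^n,$$
where $\nabla a_j(x)y$ is the derivative in the direction $y$.

An increment of the input at time $t$ reappears at time $t+\rho$, multiplied by a matrix $G_\rho(t)$. These matrices are defined by
$$G_0(t):=I,\qquad G_\rho(t):=\sum_{j=1}^ma_j(\bar X^{t+\rho})\,G_{\rho-r_j}(t),\quad0<\rho\le T-t,$$
where $G$ is zero for indices outside $\bD$. For $y\in\bR^n$ put $G^\rho(t)y:=(G_{\rho-r_j}(t)y)_{j=0}^m$. Given a process $P$, define the skew-symmetric matrix $R(t)$ by
\begin{equation}\label{R}
\la R(t)y,z\ra:=E_t\sum_{0<\rho\le T-t}\big\la P(t+\rho),\ \cC(\bar X^{t+\rho})\big(G^\rho(t)y,G^\rho(t)z\big)\big\ra.
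\end{equation}
For a bounded progressively measurable $\gamma$, put
$$\mathrm{Cov}(P,\gamma):=\lim E\sum_i\Big\la P(t_{i+1})-P(t_i),\int_{t_i}^{t_{i+1}}\gamma\,dW\Big\ra,$$
if the limit along partitions of $[0,T]$ exists. We write $Q\,dt=d[P,W]$ if $\mathrm{Cov}(P,\gamma)=E\int_0^T\la Q,\gamma\ra\,dt$ for all such $\gamma$. This does not require $P$ to be a semimartingale.

We have the following duality.

\begin{prop}\label{dual}
Let $g\in\sL^{1+}$ and $\Lambda(\xi):=\la\bar h_x,\xi(T)\ra+\int_0^T\la g(s),\xi(s)\ra\,ds$. Define $P$ by $\la P(t),z\ra:=E_t\Lambda(\cK(\cdot,t)z)$, and $R$ by \eqref{R}. For every $M\in\sI_0$ with bounded characteristics $\beta,\gamma$, the limit $\mathrm{Cov}(P,\gamma)$ exists and
$$E\Lambda(\cL M)=E\int_0^T\Big(\la P,\beta\ra-\tfrac12\la R\bar\sigma,\gamma\ra\Big)dt+\mathrm{Cov}(P,\gamma).$$
\end{prop}

\begin{proof}
If $\gamma=0$, then $\cL M(s)=\int_0^s\cK(s,t)\beta(t)\,dt$, and the claim is Fubini's theorem. So let $\beta=0$.

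\textbf{Step 1}: Write $[F,\tilde F]:=\nabla\tilde F\,F-\nabla F\,\tilde F$ for the bracket of vector fields. By the product rule, the derivative of the controlled path $K_rz$ in the direction $y$ of the block $\bar Y(\cdot-r')$ is $\Phi^{-1}[V_{r'}y,V_rz]$.

Compare $K_r(t_{i+1}+r)M_{t_i,t_{i+1}}$ with the rough integral of $K_r$ against $M(\cdot-r)$ over $[t_i+r,t_{i+1}+r]$. By \eqref{sew}, up to an error of order $(t_{i+1}-t_i)^{3\alpha}$, their difference is $K_r'(t_i+r)$ applied to
$$\bar\bY_{t_i+r,\,t_{i+1}+r}\otimes M_{t_i,t_{i+1}}-A^{\bar Y,M}_i=(A_i^{M,\bar Y})^\top.$$
Here $A_i^{\bar Y,M}$ and $A_i^{M,\bar Y}$ are the mixed entries of the lift on this interval. By Lemma \ref{lift}(ii), only the block $r'=r$ survives summation. Therefore
\begin{equation}\label{right}
\sum_i\cK(s,t_{i+1})M_{t_i,t_{i+1}}\longrightarrow\cL M(s)+\frac12\sum_{k=1}^d\int_0^s\Gamma(s,t)\big(\bar\sigma^k(t),\gamma^k(t)\big)\,dt
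\end{equation}
in probability, where $\bar\sigma^k,\gamma^k$ denote columns and
$$\Gamma(s,t)(y,z):=\Phi(s)\sum_{r\le s-t}\Phi(t+r)^{-1}[V_ry,V_rz](\bar\bX(t+r)).$$
The same comparison bounds the sums in every $L^p$, uniformly in $s$ and in the partition.

\textbf{Step 2}: Let $F=V_ry$ and $\tilde F=V_rz$. Since $(I-\mathbf a)F$ and $(I-\mathbf a)\tilde F$ are constant, differentiation gives
\begin{equation}\label{bracket}
[F,\tilde F]=V\big((\nabla\mathbf a\,F)\tilde F-(\nabla\mathbf a\,\tilde F)F\big).
\end{equation}
At the point $\bar\bX(t+r)$, the block $r'$ of $V_r$ is $G_{r-r'}(t)$, because both satisfy the same recursion. So the block $r'$ of the vector in parentheses is $\cC(\bar X^{t+\rho})(G^\rho(t)y,G^\rho(t)z)$ if $\rho=r-r'$ is a positive element of $\bD$, and is zero otherwise. Summing over $r=\rho+r'$, we get
\begin{equation}\label{Gamma}
\Gamma(s,t)(y,z)=\sum_{0<\rho\le s-t}\cK(s,t+\rho)\,\cC(\bar X^{t+\rho})\big(G^\rho(t)y,G^\rho(t)z\big).
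\end{equation}

\textbf{Step 3}: Apply $E\Lambda$ to \eqref{right}; the moment bounds allow passage to the limit. Since $M$ is a martingale, the left-hand side gives
$$E\sum_i\la P(t_{i+1}),M_{t_i,t_{i+1}}\ra=E\sum_i\la P(t_{i+1})-P(t_i),M_{t_i,t_{i+1}}\ra.$$
In \eqref{Gamma} the factor following $\cK(s,t+\rho)$ is $\sF_{t+\rho}$-measurable. Conditioning on $\sF_{t+\rho}$ shows that the right-hand side gives $E\Lambda(\cL M)+\frac12E\int_0^T\la R\bar\sigma,\gamma\ra\,dt$.
\end{proof}

For a pair $(P,Q)$, with $R$ given by \eqref{R}, define the Hamiltonian
\begin{equation}\label{H}
H(t,x,u):=l(t,x,u)+\la P(t),b(t,x,u)\ra+\big\la Q(t)-\tfrac12R(t)\bar\sigma(t),\,\sigma(t,x,u)\big\ra.
\end{equation}
The \emph{adjoint equation} is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&P(t)=E_t\Big[\cK(T,t)^\top\bar h_x+\int_t^T\cK(s,t)^\top\bar H_x(s)\,ds\Big],\quad t\in[0,T],\\
&Q\,dt=d[P,W].
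\end{aligned}\right.
\end{equation}

\begin{thm}\label{adjthm}
Suppose that (A1) and (A2) hold. Equation \eqref{adj} has a unique solution $(P,Q)$ in $\sL^{1+}$. With $g=\bar H_x$ in the definition of $\Lambda$,
\begin{equation}\label{duality}
E\Lambda(\cL M)=E\int_0^T\Big(\la P,\beta\ra+\big\la Q-\tfrac12R\bar\sigma,\gamma\big\ra\Big)dt\qquad\text{for all }M\in\sI_0.
\end{equation}
\end{thm}

\begin{proof}
For $F\in\sI_0$ with characteristics $\beta^F,\gamma^F$, let $M$ solve \eqref{lineq}, and put
$$I(F):=E\Big[\la\bar h_x,\cL M(T)\ra+\int_0^T\la\bar l_x,\cL M\ra\,dt\Big].$$
By Lemmas \ref{lin} and \ref{diff}(ii), $|I(F)|\le C[F]_q$ for some $q<\infty$. By the Riesz theorem there is a unique pair $(P_0,Q_0)$ in $\sL^{1+}$ with
$$I(F)=E\int_0^T\big(\la P_0,\beta^F\ra+\la Q_0,\gamma^F\ra\big)dt.$$
The map $F\mapsto M$ is a bijection of $\sI_0$, whose inverse is given by $\beta^F=\beta-\bar b_x\cL M$ and $\gamma^F=\gamma-\bar\sigma_x\cL M$. So this representation is equivalent to
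\begin{equation}\label{riesz}
E\Lambda(\cL M)=E\int_0^T\big(\la P_0,\beta\ra+\la Q_0,\gamma\ra\big)dt\quad\text{for all }M\in\sI_0,
\end{equation}
where $\Lambda$ is formed with $g=\bar l_x+\bar b_x^\top P_0+\bar\sigma_x^\top Q_0$. By density, it suffices to test \eqref{riesz} with bounded characteristics.

Let $P$ and $R$ be associated with this $g$ as in Proposition \ref{dual}. That proposition shows that \eqref{riesz} holds if and only if $P_0=P$ a.e. and $(Q_0+\frac12R\bar\sigma)\,dt=d[P,W]$. Note that $R\in\sL^{1+}$, since $\cC$ and $G^\rho$ are bounded. Hence $(P,Q_0+\frac12R\bar\sigma)$ solves \eqref{adj} and satisfies \eqref{duality}.

Conversely, if $(P,Q)$ solves \eqref{adj}, then $(P,Q-\frac12R\bar\sigma)$ satisfies \eqref{riesz} and so equals $(P_0,Q_0)$. This determines $P$, then $R$, and then $Q$.
\end{proof}

\begin{rmk}
Write $P(t)=E[P(t)]+\int_0^tZ(t,s)\,dW(s)$, as in the M-solutions of \cite{Yong,Wei}. The second line of \eqref{adj} says that $Q(s)$ is the weak trace $Z(s+,s)$. The existence of this trace is part of Theorem \ref{adjthm}. No regularity of the control is needed for it.
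\end{rmk}

\section{Maximum Principle}
We define the second adjoint process as a conditional expectation of a quadratic functional of the linearized response, as was done for evolution equations in \cite{FHT}. Here the relevant response is that to a jump of the input.

For $\tau\in[0,T)$ and $z\in\bR^n$, Lemma \ref{lin} gives a unique $N=N^{\tau,z}\in\sI_0$ and a process $\xi=\xi^{\tau,z}$ such that
\begin{equation}\label{xi}
\xi=\cK(\cdot,\tau)z+\cL N,\qquad dN=\bar b_x\xi\,dt+\bar\sigma_x\xi\,dW.
\end{equation}
Both vanish before $\tau$. The process $\xi$ jumps by $V_rz$ at time $\tau+r$. Between jumps, $c_\tau:=\Phi^{-1}\cK(\cdot,\tau)$ is constant and $\xi$ is controlled by the lift of $(\bar Y,N)$. The second-order response is
\begin{equation}\label{chi}
\begin{aligned}
\chi^{\tau,z}(t):=\Phi(t)\Big\{&\int_\tau^t\Phi^{-1}\big[\nabla^2V(\xi,\xi)\,d\bar\bY+2(\nabla V\xi)\,d\bN\big]\\
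&+\sum_{r\le t-\tau}\Big(\Phi^{-1}\big(\nabla V_r\,(\xi_-+\xi)\big)z\Big)(\tau+r)\Big\}.
\end{aligned}
\end{equation}
Here $\xi_-$ is the left limit, and the rough integral is taken piecewise between the jumps. The process $\xi^{\tau,z}$ is linear in $z$ and $\chi^{\tau,z}$ is quadratic in $z$, so a random vector may be substituted for $z$. Define symmetric matrices $\Sigma(\tau)$ and $S(\tau)$ by
\begin{equation}\label{S}
\begin{aligned}
\la\Sigma(\tau)z,z\ra&:=\bar h_{xx}\big(\xi^{\tau,z}(T),\xi^{\tau,z}(T)\big)+\int_\tau^T\bar H_{xx}(\xi^{\tau,z},\xi^{\tau,z})\,dt+\Lambda(\chi^{\tau,z}),\\
S(\tau)&:=E_\tau\Sigma(\tau),
\end{aligned}
\end{equation}
where $\Lambda$ is as in Theorem \ref{adjthm}.

To handle the integral in \eqref{chi}, for a random vector $c$ and $N\in\sI_0$ put
$$\cB_{s,t}(c,N):=\int_s^t\Phi^{-1}\big[\nabla^2V(\xi,\xi)\,d\bar\bY+2(\nabla V\xi)\,d\bN\big],\qquad\xi=\Phi c+\cL N.$$
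This is quadratic in $(c,N)$. By (R1), Lemmas \ref{lift}(i) and \ref{diff}(i), and scaling, its polarization satisfies, for every $p$ and some $q$,
\begin{equation}\label{B}
\big\||\cB((c,N),(c',N'))|_\alpha\big\|_p\le C\big(\|c\|_q+[N]_q\big)\big(\|c'\|_q+[N']_q\big).
\end{equation}
Hence the suprema of $\xi^{\tau,z}$ and $\chi^{\tau,z}$ are bounded in every $L^p$, and $\Sigma(\tau)$ is bounded in some $L^p$ with $p>1$, uniformly in $\tau$. The kernel $\cK(\cdot,\tau)$ is continuous in $\tau$ for every norm $\|\cdot\|_{L^q}$, so $N^{\tau,z}$ is continuous in $\tau$ by Lemma \ref{lin}. By \eqref{B}, $\Sigma(\tau)$ is $L^1$-continuous except at the finitely many $\tau$ with $T-\tau\in\bD$. Thus $S$ has a progressively measurable version, which we use.

We now perform the spike variation of \cite{Peng}. For an admissible control $w$ and $f=b,\sigma,l,H$, write
$$f^w(t):=f(t,\bar X^t,w(t))-\bar f(t).$$
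Fix $\tau\in(0,T)$ with $T-\tau\notin\bD$. Let $u^\eps$ equal $w$ on $I_\eps:=[\tau,\tau+\eps)$ and $\bar u$ elsewhere, and let $X^\eps,Y^\eps$ be its state and input. Put
$$D:=\bX^\eps-\bar\bX,\qquad M:=Y^\eps-\bar Y=\mu+N^\eps,\qquad\mu:=\int_0^\cdot\mathbf 1_{I_\eps}\big(b^w\,dt+\sigma^w\,dW\big).$$
The characteristics of $N^\eps$ are bounded by $C|D|$. The total increment and the L\'evy area of $\mu$ are
$$\zeta:=\mu(T),\qquad\vartheta:=\frac12\int_{I_\eps}(\mu\otimes d\mu-d\mu\otimes\mu).$$

The \emph{windows} are the intervals $I_\eps+r$ with $\tau+r<T$. For small $\eps$ their closures are disjoint and lie in $(0,T)$. The \emph{gaps} are the remaining subintervals of $[0,T]$. The stack of $\mu$ is constant on each gap, and on the window $I_\eps+r$ only its block $r$ moves. For random quantities, the symbols $O$ and $o$ refer to every $L^p$-norm as $\eps\to0$.

\begin{lem}\label{expansion}
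We have $\sup|D|+\sup|\cL M|=O(\sqrt\eps)$. Uniformly on the gaps,
\begin{equation}\label{exp}
D=\xi^{\tau,\zeta}+o(\sqrt\eps),\qquad D-\cL M=\tfrac12\chi^{\tau,\zeta}+\Upsilon\vartheta+o(\eps).
\end{equation}
Here $\Upsilon(t)$ is a random linear map that does not depend on $\eps$, and $\sup|\Upsilon|$ lies in every $L^p$.
\end{lem}

\begin{proof}
\textbf{Step 1}: Let $\cL^\eps$ be the operator \eqref{Ldef} for the inputs $(\bar Y,Y^\eps)$, so that $D=\cL^\eps\mu+\cL^\eps N^\eps$. The processes $\bar Y,Y^\eps,\mu$ have uniformly bounded characteristics, and $\sup|\mu|=O(\sqrt\eps)$. Applying \eqref{sew} on each window, and using $2\alpha>\frac12$, we get
\begin{equation}\label{s1}
\sup|\cL^\eps\mu|+\sup|\cL\mu|=O(\sqrt\eps),\qquad\Phi^{-1}\cL\mu=c_\tau\zeta+O(\eps^{2\alpha})\ \text{ on the gaps}.
\end{equation}
Lemma \ref{gron}, applied to $\cL^\eps$ and $N^\eps$ with $f=C|\cL^\eps\mu|$, gives $[N^\eps]_p=O(\sqrt\eps)$ for all $p$. The first assertion follows.

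Put $\varrho:=\Phi^{-1}(D-\cL M)$. By the product rule, $\varrho=\int F_1\,d\bar\bY+\int F_2\,d\bM$, where
$$F_1:=\Phi^{-1}\big(V(\bX^\eps)-V(\bar\bX)-\nabla V\,D\big),\qquad F_2:=\Phi^{-1}\big(V(\bX^\eps)-V(\bar\bX)\big).$$

\textbf{Step 2}: Consider the window starting at $s=\tau+r$. Apply \eqref{sew} with the lift of $(\bar Y,M)$. The controlled norms of $F_1,F_2$ are $O(1)$, so the error is $O(\eps^{3\alpha})=o(\eps)$. Over the window, the two levels of the lift are $O(\sqrt\eps)$ and $O(\eps)$. Since $D(s)=O(\sqrt\eps)$, at time $s$ we have
$$F_1=O(\eps),\qquad F_1'=O(\sqrt\eps),\qquad F_2=\Phi^{-1}\nabla V\,D+O(\eps).$$
The derivative of $F_2$ is $O(\sqrt\eps)$ in the directions of $\bar\bY$, and is $\Phi^{-1}\nabla V\,V+O(\sqrt\eps)$ in the directions of $\bM$.

By Lemma \ref{lift}(i), applied to $(\mu,N^\eps/\sqrt\eps)$, replacing $M$ by $\mu$ changes the two levels of its lift over the window by $O(\eps^{1/2+\alpha})$ and $O(\eps^{1/2+2\alpha})$. The lift of $\mu$ over the window is $(\zeta,\frac12\zeta\otimes\zeta+\vartheta)$ in the block $r$, and zero in the other blocks. Hence
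\begin{equation}\label{window}
\varrho_{s,s+\eps}=\Big(\Phi^{-1}\big(\nabla V_r\,(D+\tfrac12V_r\zeta)\big)\zeta\Big)(s)+\Upsilon_r\vartheta+o(\eps),
\end{equation}
where, with $(e_i)$ the standard basis of $\bR^n$,
$$\Upsilon_r\vartheta:=\sum_{i,k}\vartheta^{ik}\big(\Phi^{-1}(\nabla V_r\,(V_re_i))e_k\big)(s).$$

\textbf{Step 3}: Consider a gap with left endpoint $s$. There $d\bY^\eps=d\bar\bY+d\bN^\eps$, so we may use the lift of $(\bar Y,N^\eps/\sqrt\eps)$, whose norm is $O(1)$. On the gap, the integral against the stack of $\mu$ in $D=\cL^\eps\mu+\cL^\eps N^\eps$ is a constant of size $O(\sqrt\eps)$. By (R1), therefore, $|D|_{\rm c}=O(\sqrt\eps)$ on the gap. Taylor's formula with integral remainder and (R1) give, in controlled norm,
$$F_1=\tfrac12\Phi^{-1}\nabla^2V(D,D)+O(\eps^{3/2}),\qquad F_2=\Phi^{-1}\nabla V\,D+O(\eps).$$
Thus $|\varrho-\varrho(s)|_{\rm c}=O(\eps)$. There are finitely many windows and gaps, so \eqref{window} yields $|\varrho|_{\rm c}=O(\eps)$ on every gap.

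On the gap, $D=\Phi c^\eps+\cL N^\eps+\Phi\varrho$, where $c^\eps:=\Phi^{-1}\cL\mu$ is constant. Substituting this in $F_1$ and $F_2$, we obtain, uniformly for $t$ in the gap,
\begin{equation}\label{gap}
\varrho_{s,t}=\tfrac12\cB_{s,t}(c^\eps,N^\eps)+O(\eps^{3/2}).
\end{equation}

\textbf{Step 4}: Let $\tilde N^z:=N^{\tau,z}-N^{\tau,z}(\cdot\wedge(\tau+\eps))$. Then $[\tilde N^z-N^{\tau,z}]_q\to0$ for all $q$. The vector $\zeta$ is $\sF_{\tau+\eps}$-measurable, and $\tilde N^z$ is linear in $z$ and vanishes up to $\tau+\eps$. So $\tilde N^\zeta\in\sI_0$, and $\zeta$ can be taken out of all the It\^o integrals that define its lifts. Lemma \ref{diff}(ii) and \eqref{B} give
\begin{equation}\label{pull}
\begin{aligned}
\cL\tilde N^\zeta&=(\cL N^{\tau,z})\big|_{z=\zeta}+o(\sqrt\eps),\\
\cB(c_\tau\zeta,\tilde N^\zeta)&=\cB(c_\tau z,N^{\tau,z})\big|_{z=\zeta}+o(\eps).
\end{aligned}
\end{equation}
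By \eqref{s1}, Step 3 and \eqref{pull}, the process
$$D-\xi^{\tau,\zeta}-\cL(N^\eps-\tilde N^\zeta)$$
is $o(\sqrt\eps)$ uniformly on the gaps and $O(\sqrt\eps)$ on the windows. So all its norms $\|\cdot\|_{L^q}$ are $o(\sqrt\eps)$.

Off $I_\eps$, the characteristics of $N^\eps-\tilde N^\zeta$ are $(\bar b_x,\bar\sigma_x)(D-\xi^{\tau,\zeta})$, up to an error bounded by $C|D|^2$. On $I_\eps$ they are bounded by $C|D|$. Lemma \ref{gron} now gives $[N^\eps-\tilde N^\zeta]_p=o(\sqrt\eps)$ for all $p$, and the first formula in \eqref{exp} follows.

By \eqref{s1}, \eqref{B} and \eqref{pull}, the right-hand side of \eqref{gap} is $\frac12\cB_{s,t}(c_\tau z,N^{\tau,z})|_{z=\zeta}+o(\eps)$. In \eqref{window} we may replace $D(s)$ by $\xi_-^{\tau,\zeta}(s)$, since $D$ is continuous. The first term there becomes half of the corresponding jump term in \eqref{chi}. Finally, by \eqref{B}, the windows contribute $O(\eps^{1+\alpha})$ to the integral in $\chi^{\tau,\zeta}$. Summing over the windows and gaps gives the second formula in \eqref{exp}, with $\Upsilon(t)=\Phi(t)\sum_{r\le t-\tau}\Upsilon_r$.
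\end{proof}

We can now prove the maximum principle.

\begin{thm}\label{MP}
Suppose that (A1) and (A2) hold, and let $(\bar X,\bar u)$ be an optimal pair. Let $(P,Q)$ solve \eqref{adj}, and let $R$ and $S$ be given by \eqref{R} and \eqref{S}. Then for almost every $(t,\omega)$ and all $v\in U$,
\begin{equation}\label{mp}
l^v(t)+\la P(t),b^v(t)\ra+\big\la Q(t)-\tfrac12R(t)\bar\sigma(t),\,\sigma^v(t)\big\ra+\tfrac12\big\la S(t)\sigma^v(t),\sigma^v(t)\big\ra\ge0.
\end{equation}
\end{thm}

\begin{proof}
Fix an admissible $w$. The process $\varpi(t):=1+|\bar X^t|+|P(t)|+|Q(t)|+|R(t)|$ lies in $L^{p_0}$ for some $p_0>1$. For almost every $\tau$ the following hold: $T-\tau\notin\bD$; each $\tau+r<T$ is a Lebesgue point of $\|\varpi(\cdot)\|_{p_0}$; and $\tau$ is a Lebesgue point of $EH^w(\cdot)$ and of the bounded $L^1(\Omega)$-valued function $\sigma^w(\cdot)$. Fix such a $\tau$.

Applying \eqref{duality} to $M=Y^\eps-\bar Y$, we obtain the exact identity
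\begin{align*}
J(u^\eps)-J(\bar u)={}&E\big[h(\bX^\eps(T))-\bar h-\la\bar h_x,D(T)\ra\big]\\
&+E\int_0^T\big[H(t,\bX^\eps,u^\eps)-\bar H-\la\bar H_x,D\ra\big]dt+E\Lambda(D-\cL M).
\end{align*}
Apart from $E\int_{I_\eps}H^w\,dt$, the windows contribute at most $C\sqrt\eps$ times the integral of $\|\varpi\|_{p_0}$ over them, which is $O(\eps^{3/2})$.

On the gaps $u^\eps=\bar u$, and the integrand is $\frac12\bar H_{xx}(D,D)$ up to an error $\varpi\,\omega_\eps|D|^2$. Here $\omega_\eps$ is bounded and tends to zero in measure. By H\"older's inequality and dominated convergence, this error contributes $o(\eps)$. The terminal term is treated in the same way. Lemma \ref{expansion} therefore gives
$$J(u^\eps)-J(\bar u)=E\int_{I_\eps}H^w\,dt+\tfrac12E\la\Sigma(\tau)\zeta,\zeta\ra+E\la\Xi,\vartheta\ra+o(\eps).$$
The random matrix $\Xi$ represents the linear form $\vartheta\mapsto\Lambda(\Upsilon\vartheta)$. Both $\Sigma(\tau)$ and $\Xi$ are independent of $\eps$ and lie in $L^p$ for some $p>1$.

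By It\^o's formula, $\vartheta$ and $\zeta\otimes\zeta-\int_{I_\eps}\sigma^w(\sigma^w)^\top dt$ are, up to $O(\eps^{3/2})$, stochastic integrals over $I_\eps$ of size $O(\eps)$. If $\eta$ is such an integral and $F\in L^p$ is fixed, then
$$E[F\eta]=E\big[(E_{\tau+\eps}F-E_\tau F)\,\eta\big]=o(\eps).$$
By optimality and the choice of $\tau$,
$$0\le\lim_{\eps\to0}\frac{J(u^\eps)-J(\bar u)}\eps=E\Big[H^w(\tau)+\tfrac12\la S(\tau)\sigma^w(\tau),\sigma^w(\tau)\ra\Big].$$

For fixed $v\in U$, take $w=v$ on the progressively measurable set where \eqref{mp} fails, and $w=\bar u$ elsewhere. The last inequality holds for almost every $\tau$, so this set is null. Since $U$ is separable and the coefficients are continuous in $u$, one null set serves for all $v$.
\end{proof}

\begin{rmk}
If $\sigma$ does not depend on $u$, then \eqref{mp} says that $\bar u(t)$ minimizes $H(t,\bar X^t,\cdot)$. If $U$ is a convex subset of a Euclidean space and the coefficients are differentiable in $u$, it implies $\la\bar H_u(t),v-\bar u(t)\ra\ge0$, which is the form obtained in \cite{Wei}. In both cases $R$ still enters through \eqref{H} and \eqref{adj}.
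\end{rmk}

\section{An Example}
We first show that the curvature is exactly the obstruction to the Hale form.

\begin{prop}\label{closed}
If $\cC\equiv0$, there is a smooth function $g(x_1,\dots,x_m)$ such that \eqref{state} reads $d[X(t)-g(X^t)]=b\,dt+\sigma\,dW$, and $R=0$. If $\cC\not\equiv0$, there is no functional $g(t,\cdot)$, continuous in the uniform norm, such that
$$g(t,x|_{[t-\delta,t]})-g(0,x|_{[-\delta,0]})=\sum_{j=1}^m\int_0^ta_j(x^s)\,\dot x(s-r_j)\,ds$$
for all smooth paths $x$ on $[-\delta,T]$ and all $t\in[0,T]$.
\end{prop}

\begin{proof}
If $\cC\equiv0$, the Poincar\'e lemma gives $\sum_{j\ge1}a_j\,dx_j=dg$, and $g$ does not depend on $x_0$. Then \eqref{classical} says that $x(t)-g(x^t)-y(t)$ is constant. This passes to the limit defining $\Psi$. Also $R=0$ by \eqref{R}.

Now suppose that $\cC(x^*)(y,z)\ne0$. Choose $\theta<T$ such that the intervals $[-r_j,\theta-r_j]$, $0\le j\le m$, are disjoint. Choose a smooth path $x$ equal to $x_j^*$ on the $j$-th interval, and a nonzero $\psi_0\in C_c^\infty(0,\theta)$. Modify $x$ on these intervals to obtain paths $x_{(k)}$ with
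$$x_{(k)}^s=x^*+k^{-1/2}\psi_0(s)\,(y\cos ks+z\sin ks),\qquad s\in[0,\theta].$$
Then $x_{(k)}\to x$ uniformly, so at $t=\theta$ the left-hand side would tend to its value for $x$, which is $0$. Expanding $a_j$ to first order at $x^*$ shows that the right-hand side tends to $\frac12\cC(x^*)(y,z)\int\psi_0^2\,ds\ne0$.
\end{proof}

\begin{rmk}
Let $\cC\equiv0$ and $h=0$. Formula \eqref{bracket} holds for any two columns of $V$, so all brackets vanish and the $K_r$ are constant. Thus $\cL M=V\bM$ is the stack of the solution of $\xi(t)-\sum_j\bar a_j(t)\xi(t-r_j)=M(t)$. Define $\mathcal Y$ backwards by
$$\mathcal Y(t)-E_t\sum_{j=1}^m\bar a_j(t+r_j)^\top\mathcal Y(t+r_j)=E_t\sum_{j=0}^m\bar H_{x_j}(t+r_j),$$
with all terms zero after $T$. Then $E\Lambda(\cL M)=E\int_0^T\la\mathcal Y,M\ra\,dt$. By \eqref{duality}, $P(t)=E_t\int_t^T\mathcal Y(s)\,ds$ and $Q$ is its martingale integrand. This is Wei's adjoint equation \cite{Wei} for point delays, written in terms of $(P,Q)$.
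\end{rmk}

Here is an example in which the curvature term is needed. Let $n=3$, $d=m=1$, $\delta<T$, $\phi=0$ and $U=[-1,1]$. With subscripts now denoting coordinates, consider
$$dX_1=dW,\qquad dX_2=u\,dW,\qquad dX_3(t)=\sin X_1(t-\delta)\circ dX_2(t-\delta),$$
and $J(u)=E\big[X_3(T)+\frac12\int_0^Tu^2\,dt\big]$. Assumptions (A1) and (A2) hold. By \eqref{trap}, $X_3(T)$ is the Stratonovich integral $\int_0^{T-\delta}\sin W\circ dX_2$. Hence
$$J(u)=\frac12E\int_0^{T-\delta}u(t)\cos W(t)\,dt+\frac12E\int_0^Tu(t)^2\,dt.$$
The unique optimal control is $\bar u(t)=-\frac12\cos W(t)$ for $t<T-\delta$, and zero afterwards.

In this example $V=I+\mathbf a$ depends only on the first coordinates of the blocks. So $\Phi(s)\Phi(t)^{-1}$ fixes every vector whose blocks have zero first coordinate, and $\chi^{\tau,e_2}=0$. Moreover $\bar H_x$, $\bar H_{xx}$ and $\bar h_{xx}$ vanish, and $P_3\equiv1$. For $t<T-\delta$, formulas \eqref{adj}, \eqref{R} and \eqref{S} give
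$$P_2(t)=\sin W(t),\quad Q_2(t)=\cos W(t),\quad(R\bar\sigma)_2(t)=\cos W(t),\quad S_{22}(t)=0.$$
Inequality \eqref{mp} says that $\bar u(t)$ minimizes $\frac12v^2+\frac12v\cos W(t)$, which identifies the optimal control. Without the term $R$, the minimizer would be $-\cos W(t)$. So the inequality without $R$ fails at the optimal control almost everywhere on $[0,T-\delta]\times\Omega$.

\begin{rmk}
The proofs use that $\bD$ is finite and that $b$ and $\sigma$ are bounded. Distributed dependence on past rates, gains that depend on the control, and coefficients of linear growth are not covered by this paper.
\end{rmk}

\end{document}
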